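\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\sN}{\mathsf N}
\newcommand{\sD}{\mathsf D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Tail Exponents of Stochastic Gradient Descent\\ via a Feller Limit on the Manifold of Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several generalization bounds for stochastic optimizers are governed by the lower tail exponent of the transition kernel or by the fractal dimension of the trajectory. They take this exponent, or a heavy-tailed Feller model of the optimizer, as a hypothesis. We derive both from the algorithm. Consider minibatch SGD with a fixed step size and small bounded label noise, near a manifold of interpolating minima that are stable almost surely but not in mean square. We prove that, on a state-dependent clock, it converges to a pure-jump Feller process on the whole manifold. The jumps are the displacements left behind by loss spikes. The limit does not depend on the law of the noise, and has a variable index $\alpha(\theta)$ determined by the tangent kernel, the step size and the batch size. At every non-degenerate minimum, $\alpha(\theta)$ is both the \emph{lower} tail exponent of the time-averaged transition kernel and the \emph{upper} tail exponent of the spikes. Its supremum along the path is the Hausdorff dimension of the path, and SGD spends nearly all of its iterations where this supremum is approached. When $\alpha>1/2$, it decreases with the step size and increases with the batch size.
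\end{abstract}

\section{Introduction}

An overparameterized model fits its training set along a whole manifold of weights, and the optimizer decides which part of this manifold is explored. One approach to generalization is therefore to measure the size of the trajectory. \c{S}im\c{s}ekli et al.~\cite{SSDE} modeled stochastic gradient descent (SGD) by a Feller process with a state-dependent tail index, and bounded the generalization gap by the Hausdorff dimension of its path. Hodgkinson, \c{S}im\c{s}ekli, Khanna and Mahoney~\cite{HSKM} treated general Markov optimizers. They traced the size of the trajectory to the \emph{lower tail exponent} of the transition kernel, which in time-averaged form is the number $\alpha$ in
\begin{equation}\label{eq:lt}
\int_0^1P_t(\theta,B_r(\theta))\,\dd t=r^{\alpha+o(1)},\qquad r\to0 .
\end{equation}

In both works the exponent is an input to the theory. The experiments in \cite{HSKM} indicate that lower tail exponents are far below the ambient dimension, move monotonically with the step size and batch size, and follow the upper tail exponent. The monotonicity is left there as an open question. The link between the two tails is explained only within a model whose noise is assumed to be stable.

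Such an assumption is hard to justify directly, since gradient noise on a finite dataset is locally bounded. Multiplicative noise does give the stationary law a power tail \cite{GSZ,HM}. A stationary law, however, says nothing about motion along the manifold of minima, or about \eqref{eq:lt}. In this paper we show that the Feller model is a limit of the actual iterations, and we compute its exponent.

\subsection{Contributions}

Theorems~\ref{thm:limit} and~\ref{thm:tail} make the following statement precise.

\begin{theorem*}[Informal]
Run SGD with a fixed step size and label noise of size $\epsilon$ near a manifold $M$ of interpolating minima. Let $A_1,A_2,\dots$ be the linearized updates at $\theta\in M$, and suppose that the root $\alpha(\theta)$ of
\[
\lim_{k\to\infty}k^{-1}\log\E\|A_k\cdots A_1\|^{2\alpha}=0
\]
lies in $(0,1)$. Let an iteration near $\theta$ last a time of order $\epsilon^{2\alpha(\theta)}$. As $\epsilon\to0$, SGD converges to a pure-jump Feller process on $M$. Its lower tail exponent at $\theta$ is $\alpha(\theta)$, and the dimension of its path is the largest value of $\alpha$ that it meets.
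\end{theorem*}

The limit is macroscopic. Space is not rescaled, the spikes are nonlinear, and the index changes along the path. The proof has three parts.
\begin{enumerate}
\item[(I)] \emph{The generator.} Start noiseless SGD at a small distance $\delta$ from $M$. We show that its landing law differs from a point mass by a term of order $\delta^{2\alpha}$, and the coefficient of this term is the jump kernel. Label noise only sets the rate at which spikes begin.
\item[(II)] \emph{Uniqueness.} The kernel has variable order and may be very degenerate, so results for elliptic stable-like operators do not apply. We show that it is log-Lipschitz for the transport cost $|u-u'|^\zeta$ whenever $\alpha<\zeta<\min\{1,2\alpha\}$. This suffices to generate a unique process. Such a $\zeta$ exists precisely when $\alpha<1$.
\item[(III)] \emph{The exponent.} A spike of height $s$ has rate $s^{-2\alpha}$ and moves the weights by about $s^2$, unless an explicit algebraic identity makes the motion cancel. This leads to \eqref{eq:lt} and to the dimension formula.
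\end{enumerate}

\subsection{Related Work}

\paragraph{Generalization bounds.} The bounds of \cite{SSDE,HSKM} have topological, stability-based and dynamical variants \cite{BLGS,TBD,TKSB}. These convert the dimension of a trajectory or an attractor into a guarantee. We address the earlier question of where the jump process and its exponent come from.

\paragraph{Heavy tails.} The L\'evy model of SGD was proposed in \cite{SSG}. Stable limits are known when the gradient noise is assumed to have infinite variance; see \cite{GKS}. The works \cite{GSZ,HM} obtain power laws for stationary distributions from the theorems of Kesten and Goldie \cite{Kes,Gol}. Our monotonicity proof adapts the convexity argument that \cite{GSZ} uses for upper tails. For linear stochastic recurrences, quadratic statistics have stable limits with half the Kesten index \cite{BDM}, and the same halving occurs here.

\paragraph{Motion along minima.} For vanishing step size, label noise produces a slow continuous motion along $M$ \cite{BGVV,LWA,SSP}. For fixed step size, Chemnitz and Engel \cite{CE} characterize the minima that noiseless SGD can reach. The closest work on SGD is that of Gess and Heydecker \cite{GH}. For a shallow network with scalar input, they show that large spikes are polynomially likely, with an exponent given by a scalar form of the equation above, and that spikes are the dominant way in which curvature changes. We know of no published process-level limit on $M$ in this regime.

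\paragraph{Methods.} For a fixed law of invertible matrices, the eigenfunctions, spectral gap and renewal theorem that we use are due to Kesten \cite{Kes} and Guivarc'h and Le Page \cite{GLP}. We give proofs because we need uniformity in $\theta$ with a specific H\"older exponent. Our flux identity is a form of Goldie's implicit renewal formula \cite{Gol}, and our barrier functions follow Baxendale and Stroock \cite{BS}. Part (I) is analogous to the description of stable processes as boundary traces \cite{MO}. Part (II) draws on Kolokoltsov's use of transport metrics for L\'evy kernels \cite{Kol} and on loss-of-regularity estimates for log-Lipschitz flows \cite{BC}. Dimension formulas like ours are known for L\'evy processes \cite{Pru} and isotropic stable-like processes \cite{Yan}.

\section{Preliminaries}

\subsection{Background}
Let $f_1,\dots,f_n:\R^D\to\R$ be smooth functions, giving the outputs of a model on $n$ training inputs, where $2\le n<D$. Given labels $y_i$, a step size $\eta$ and a batch size $b$, SGD on the square loss is
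\begin{equation}\label{eq:sgd}
W_{k+1}=W_k-\frac\eta b\sum_{j=1}^b\big(f_{i_j}(W_k)-y_{i_j}-\epsilon\xi_j\big)\nabla f_{i_j}(W_k).
\end{equation}
The indices $i_j$ are uniform on $\{1,\dots,n\}$. The $\xi_j$ have a fixed bounded law with mean $0$ and variance $1$. All these variables are independent and are redrawn at each step. For $\xi_j=\pm1$, this is plain SGD on a finite dataset in which each input appears with the two labels $y_i\pm\epsilon$. We call the case $\epsilon=0$ \emph{noiseless}.

Let $M$ be a compact component of $\{w:f_i(w)=y_i\text{ for all }i\}$, and let $K_{ij}(\theta)=\ip{\nabla f_i(\theta)}{\nabla f_j(\theta)}$ be the tangent kernel. Our first assumption is the regularity condition of \cite{CE}.

\begin{assumption}\label{a:reg}
For every $\theta\in M$, the matrix $K$ is invertible, the graph of its nonzero entries is connected, and $\eta K_{ii}\notin\{1,2\}$ for all $i$.
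\end{assumption}

Then $M$ is a manifold. Let $g_i(\theta)\in\R^n$ be the $i$th column of $K^{1/2}$, and let $U(\theta)$ be the isometry from $\R^n$ onto the normal space with $Ug_i=\nabla f_i$. A point near $M$ is uniquely $w=\theta+U(\theta)z$ with $\theta\in M$ and $z$ small. We write $w=(\theta,z)$ and $W_k=(\theta_k,z_k)$. The training loss is comparable to $|z|^2$.

\subsection{The upper tail exponent}
The linearized noiseless update at $\theta$, and its moment growth rate, are
\[
A(\theta)=I-\frac\eta b\sum_{j=1}^bg_{i_j}g_{i_j}^\top,\qquad
\Lambda_\theta(s)=\lim_{k\to\infty}\frac1k\log\E\|\Pi_k\|^s .
\]
Here $\Pi_k=A_k\cdots A_1$ is a product of independent copies of $A(\theta)$. The function $\Lambda_\theta$ is convex.

\begin{assumption}\label{a:tail}
For every $\theta\in M$ there is $\alpha(\theta)>0$ with $\Lambda_\theta(2\alpha(\theta))=0$. Moreover $\sup\alpha<\min\{1,2\inf\alpha\}$.
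\end{assumption}

The root is unique and continuous in $\theta$ (Lemma~\ref{lem:eig}), so the inequality holds, for instance, if $1/2<\alpha<1$ on $M$. In the linearized dynamics, the loss ever grows by a factor $t$ with probability of order $t^{-\alpha}$. Thus $\alpha$ is the upper tail exponent of loss spikes, and $2\alpha$ is the tail index of the weights in the sense of \cite{GSZ,HM}.

\subsection{Large spikes}
A large spike can make SGD diverge. To allow for this, at each step the run is \emph{discarded}, that is, sent to an isolated absorbing state $\partial$, with probability $p(W_k)$. Here $p$ is continuous and vanishes near $M$. The choice $p\equiv0$ is allowed.

\begin{assumption}\label{a:ret}
From every point in some neighborhood of $M$, noiseless SGD converges almost surely to a limit $W_\infty\in M\cup\{\partial\}$.
\end{assumption}

By Lemma~\ref{lem:bar}(i), this holds automatically if $p=1$ outside a thin enough tube around $M$.

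\begin{remark}[A single minimum]\label{rem:local}
Suppose only that one interpolating minimum $w^*$ satisfies Assumption~\ref{a:reg} and has $\alpha(w^*)\in(0,1)$. Close up a small patch of the zero set into a sphere with trivial normal bundle. Extend $(\nabla f_i)$ to a normal frame on it whose Gram matrix stays close to $K(w^*)$, and cut off the higher-order normal terms of the $f_i$ away from $w^*$. With $p=1$ outside a thin tube, the new model satisfies all three assumptions, and it equals the old one near $w^*$. Our results thus describe the original SGD until it leaves a neighborhood of $w^*$ that does not depend on $\epsilon$.
\end{remark}

\section{Main Results}

Fix $\zeta$ with $\sup\alpha<\zeta<\min\{1,2\inf\alpha\}$. Functions on $M$ are extended by $\phi(\partial)=0$. Lemma~\ref{lem:eig} provides a function $h_\theta(z)\asymp|z|^{2\alpha(\theta)}$ with $\E h_\theta(A(\theta)z)=h_\theta(z)$.

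\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{a:reg}--\ref{a:ret} hold.
\begin{enumerate}
\item There is a kernel $\nu$ from $M$ to $M\cup\{\partial\}$ such that, for noiseless SGD and every $\zeta$-H\"older function $\phi$,
\begin{equation}\label{eq:gen}
\lim_{z\to0}\frac{\E_{(\theta,z)}\phi(W_\infty)-\phi(\theta)}{h_\theta(z)}=\cL\phi(\theta):=\int\big(\phi(\theta')-\phi(\theta)\big)\,\nu(\theta,\dd\theta')
\end{equation}
uniformly on $M$. The closure of $\cL$ generates a Feller process $X$ on $M$, with cemetery $\partial$.
\item There is a continuous $a:M\to(0,\infty)$ with the following property. Start \eqref{eq:sgd} at $\theta_0\in M$. Let $X^\epsilon$ be the path that stays at $W_k$ for a time $a(W_k)\epsilon^{2\alpha(W_k)}$, with $a$ and $\alpha$ evaluated at a nearest point of $M$. As $\epsilon\to0$, $X^\epsilon$ converges in law to $X$ started at $\theta_0$, for the topology of convergence in Lebesgue measure on bounded intervals.

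More precisely, one can delete a set of times, whose length in each bounded interval tends to $0$ in probability, so that what remains converges in law to $X$ in the Skorokhod topology.
\end{enumerate}
\end{theorem}

The deleted times contain the spikes, which become instantaneous. The law of the label noise affects only the factor $a$. The clock has to depend on the state, because spike rates at two minima with different exponents differ by a power of $\epsilon$.

\subsection{Lower tail exponents and fractal dimensions}
A linear model does not move along $M$ at all, so some curvature is needed. Let $\mathrm{pr}_\theta$ be the projection onto the tangent space, and set
\[
\mathsf T_{ij}(\theta)=\mathrm{pr}_\theta\,\nabla^2f_i(\theta)\Big(\nabla f_j(\theta)+\frac{\eta K_{ij}}{2-\eta K_{ii}}\nabla f_i(\theta)\Big).
\]
Call $\theta$ \emph{non-degenerate} if $\mathsf T_{ij}(\theta)\ne\mathsf T_{ji}(\theta)$ for at least one pair $i,j$. Write $P_t$ for the transition kernel of $X$.

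\begin{theorem}\label{thm:tail}
Let Assumptions~\ref{a:reg}--\ref{a:ret} hold.
\begin{enumerate}
\item If $\theta$ is non-degenerate, then as $r\to0$, for some $C_\theta\in(0,\infty)$,
\[
\nu\big(\theta,B_r(\theta)^c\big)\sim C_\theta\,r^{-\alpha(\theta)},\qquad
\int_0^1P_t(\theta,B_r(\theta))\,\dd t=r^{\alpha(\theta)+o(1)}.
\]
For SGD started at such a point,
\[
\lim_{r\to0}\ \limsup_{\epsilon\to0}\ \bigg|\frac{\log\int_0^1\Prob(X^\epsilon_t\in B_r(\theta))\,\dd t}{\log r}-\alpha(\theta)\bigg|=0 .
\]
\item Almost surely, for every $t>0$ such that $X[0,t)$ consists of non-degenerate points of $M$, the Hausdorff and box dimensions of $X[0,t)$ both equal $\sup_{s<t}\alpha(X_s)$.
\end{enumerate}
\end{theorem}

The two tail exponents compared in \cite[Section 4.2]{HSKM} therefore coincide in this regime, without any heavy-tailed input. They depend on the model only through $\eta K$ and $b$, and not on $D$.

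The proof also shows that $X[0,t)\cap M$ is covered by at most $C(1+t)r^{-\bar\alpha}$ balls of radius $r\le1$ on average, where $\bar\alpha=\sup\alpha$ and $C$ depends on the training problem. By Dudley's bound, the normalized Fernique--Talagrand functional of \cite{HSKM} at scale $\varrho\le1$ has expectation at most a universal multiple of $\sqrt{\bar\alpha\log(e/\varrho)+\log(C(1+t))}$. This is the geometric term of their generalization bound.

\subsection{Hyperparameters and the selection of minima}

\begin{proposition}\label{prop:mono}
Fix a positive definite $K$ whose graph is connected.
\begin{enumerate}
\item If $\Lambda(2\alpha)=0$ and $\alpha>1/2$, then decreasing $\eta$ or increasing $b$ makes $\Lambda$ negative on $(0,2\alpha]$. Hence the exponent strictly increases, possibly to $\infty$.
\item If the diagonal of $K$ is not constant, then for each $b$, all but finitely many $\alpha>0$ occur at some step size that satisfies Assumption~\ref{a:reg}.
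\end{enumerate}
\end{proposition}

With Theorem~\ref{thm:tail}, the first part proves, for $\alpha\in(1/2,1)$ and in each hyperparameter separately, the monotonicity suggested in \cite[Section 4.1]{HSKM}. The second part shows that the regime $\alpha<1$ is reached by choosing the step size.

Undoing the clock shows which minima SGD prefers.

\begin{corollary}\label{cor:sel}
In the setting of Theorem~\ref{thm:limit}, fix $t>0$, and write the number of iterations made by clock time $t$ as $\epsilon^{-2\alpha_\epsilon}$. Then $(X^\epsilon,\alpha_\epsilon)$ converges in law to $\big(X,\ \sup\{\alpha(X_s):s<t,\ X_s\in M\}\big)$. For each $\iota>0$, the proportion of these iterations with $\alpha(W_k)<\alpha_\epsilon-\iota$ tends to $0$.
\end{corollary}

Thus SGD spends nearly all of its iterations at the lightest-tailed minima it has found. On non-degenerate paths, the exponent of these minima is the dimension of the trajectory.

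\begin{example*}[A two-layer linear network]
Let $f_i(v,u_1,u_2)=vu_i$ for $i=1,2$, so that $K=v^2I+uu^\top$. Take $b=2$ and a minimum with $\eta v^2=2.8$. At $u=0$ the matrix $A$ is diagonal, and each diagonal entry equals $1,-0.4,-1.8$ with probabilities $\frac14,\frac12,\frac14$. Hence $e^{\Lambda(1)}=0.9$ and $e^{\Lambda(2)}=1.14$. Now $\Lambda(1)$ is upper semicontinuous in $K$, and $e^{\Lambda(2)}$ is the spectral radius of $\E[A\otimes A]$. So $\alpha\in(1/2,1)$ for small $u$. The tangent direction is $(v,-u_1,-u_2)$, and its inner product with $\mathsf T_{12}$ is
\[
-u_1u_2+\eta u_1u_2\,\frac{v^2-u_1^2}{2-\eta v^2-\eta u_1^2}.
\]
The minimum is therefore non-degenerate when $u_1u_2\ne0$ and $|u_1|\ne|u_2|$, and Remark~\ref{rem:local} applies. Full-batch gradient descent is stable at the same point.
\end{example*}

\section{Conclusion}

Between almost sure and mean-square stability, SGD with small bounded label noise converges to a jump process on the manifold of minima. One exponent, read from the tangent kernel, gives its upper tail, its lower tail, the dimension of its path and its preference among minima.

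Several questions remain. We treat the square loss, sampling with replacement and $\alpha<1$. For $\alpha>1$ we expect a drift of order $\epsilon^2$ to dominate the jumps. Our exponent is that of the time-averaged kernel, whereas the experiments in \cite{HSKM} fit one-step increments, and we make no numerical claim about those fits. The limit is taken with the dataset fixed, and we have not tracked how the constants depend on $n$. Finally, we say nothing about the mutual information term in \cite{HSKM}, which must also be controlled to turn a small dimension into a small generalization gap.

\appendix
\section{Proofs of the main results}

\subsection{Notation and normal form}
Put $\beta=2\alpha$, so that $\zeta<\beta(\theta)<2\zeta$. Fix $\zeta_0\in(\sup\alpha,\zeta)$ and $\gamma\in(0,\zeta)$ with $\sup\beta+\gamma\le2\zeta_0$. Write $[\varphi]$ for the $\zeta$-H\"older seminorm and $\|\varphi\|_\zeta=[\varphi]+\|\varphi\|_\infty$. Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. For two points $w=(\theta,z)$ and $w'=(\theta',z')$ we set
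\[
\kappa=|\theta-\theta'|,\qquad d=z-z',\qquad\bar z=|z|+|z'| .
\]
Fix a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

For each batch, one step near $M$ is a smooth function of $(\theta,z,\epsilon\xi)$, and to first order it is normal to $M$. With $B(\theta)=\frac\eta b\sum_j\xi_jg_{i_j}$, we thus have
\begin{equation}\label{eq:nf}
z_1=A(\theta)z+\epsilon B(\theta)+O(|z|^2+\epsilon^2),\qquad\theta_1=\theta+O(|z|^2+\epsilon^2).
\end{equation}
For $\epsilon=0$, call the two remainders $\mathcal R(w)$ and $Q(w)$. Taylor's formula gives
\begin{gather}
|\mathcal R(w)-\mathcal R(w')|+|Q(w)-Q(w')|\le C\bar z(|d|+\kappa\bar z),\label{eq:lip}\\
Q(w)=Q^0_\theta(z)+O(|z|^3),\qquad Q^0_\theta(z)=-\frac\eta b\sum_j\ip{g_{i_j}}z\,\mathrm{pr}_\theta\nabla^2f_{i_j}(\theta)U(\theta)z.\label{eq:quad}
\end{gather}

\subsection{The linearized dynamics}
Let $S_i=I-\eta g_ig_i^\top$, and let $\Gamma$ be the set of finite products of these invertible matrices. Each $S_i$ is a value of $A$ with positive probability.

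\begin{lemma}\label{lem:orb}
Fix $\theta$. The only $\Gamma$-invariant subspaces are $0$ and $\R^n$. After relabeling, $\lambda:=1-\eta K_{11}<-1$. For all nonzero $z,z'$ there is $S\in\Gamma$ with $\ip{Sz}{g_1}\ip{Sz'}{g_1}\ne0$. Hence $S_1^kSz$ and $S_1^kSz'$ tend to infinity, and their directions approach $\pm e_*$, where $e_*=g_1/|g_1|$.
\end{lemma}
\begin{proof}
An invariant subspace either contains $g_i$ or is orthogonal to it, so connectedness gives the first claim. If all $\eta K_{ii}<2$, then always $\|A\|\le1$, and $\|S_n\cdots S_1\|<1$. All moments would then decay exponentially, contrary to Assumption~\ref{a:tail}.

The powers of $S_i$ equal $I+tg_ig_i^\top$ for infinitely many values of $t$. Take a path $i_1,\dots,i_l=1$ in the graph with $\ip z{g_{i_1}}\ne0$. Then $\ip{(I+t_lg_{i_l}g_{i_l}^\top)\cdots(I+t_1g_{i_1}g_{i_1}^\top)z}{g_1}$ is a nonzero polynomial. Concatenating the paths for $z$ and $z'$ gives two nonzero polynomials, whose product cannot vanish on a product of infinite sets.
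\end{proof}

\begin{lemma}\label{lem:eig}
The root $\beta(\theta)$ is unique. There are even probability measures $\mu_\theta$ on the unit sphere, and multiples $h_\theta(z)\asymp|z|^{\beta(\theta)}$ of $\int|\ip ze|^{\beta(\theta)}\mu_\theta(\dd e)$, with the following properties.
\begin{enumerate}
\item[(a)] $\E h_\theta(Az)=h_\theta(z)$ and $\int\E[h_\theta(Ae)\log|Ae|]\,\mu_\theta(\dd e)=1$. The measure $\mathfrak m_\theta=t^{-\beta-1}\dd t\,\mu_\theta(\dd e)$, in polar coordinates, satisfies $\int\E\varphi(Az)\,\dd\mathfrak m_\theta=\int\varphi\,\dd\mathfrak m_\theta$ for $\varphi\in C_c(\R^n\setminus0)$.
\item[(b)] The maps $\theta\mapsto\beta(\theta)$, $h_\theta(e)$ and $\mu_\theta(\varphi)$ are $\zeta$-H\"older, uniformly over $|e|=1$ and $\|\varphi\|_\zeta\le1$.
\item[(c)] For $s>0$ there are functions $V_s(\theta,z)$, jointly continuous and $s$-homogeneous in $z$, such that for $z\ne0$ we have $V_s>0$ and $\E V_s(\theta,Az)-V_s(\theta,z)$ has the sign of $s-\beta(\theta)$. The function $V_\zeta(\theta,\cdot)$ is subadditive.
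\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: eigenfunctions.} Fix $\theta$. Identify an even function on the sphere with its $\beta$-homogeneous extension, and let $\cT\varphi(e)=\E\varphi(Ae)$. The Schauder--Tychonoff theorem, applied to $\mu\mapsto\mu\cT/\mu\cT1$, gives $\mu\cT=\varkappa\mu$ for an even probability $\mu$ and some $\varkappa>0$. As $A$ is symmetric, $h(z)=\int|\ip ze|^\beta\mu(\dd e)$ satisfies $\cT h=\varkappa h$. Its zero set is a proper invariant subspace, so $h\asymp|z|^\beta$. Thus $\E\|\Pi_k\|^\beta\asymp\varkappa^k$, and $\varkappa=1$. Integrating out the radius gives the invariance of $\mathfrak m$.

Orbits are unbounded. By compactness there is $k$ such that, for every $z\ne0$, the martingale $h(\Pi_jz)$ is non-constant by time $k$. Put $V_s(z)=\sum_{j<k}\E h(\Pi_jz)^{s/\beta}$. Then $\E V_s(Az)-V_s(z)=\E h(\Pi_kz)^{s/\beta}-h(z)^{s/\beta}$ has the sign of $s-\beta$, by Jensen's inequality. These strict inequalities determine the sign of $\Lambda(s)$, and they survive small changes of $K$. So the root is unique, and it persists and varies continuously with $K$. Since $\zeta\le\min\{1,\beta\}$, the function $h^{\zeta/\beta}$ is subadditive.

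\emph{Step 2: contraction.} Let $u(z,z')=\limsup_k\E|\Pi_kz\wedge\Pi_kz'|^{\beta/2}$. Since $\E\|\wedge^2\Pi_k\|^{\beta/2}\le C$, this function is continuous and at most $C|z\wedge z'|^{\beta/2}$. Also $u(z,z')\le\E u(Az,Az')$, while $\sqrt{h(z)h(z')}$ satisfies the reverse inequality. The set of pairs that maximize their ratio is therefore $\Gamma$-invariant. By Lemma~\ref{lem:orb} it contains nearly parallel pairs, so $u=0$. H\"older's inequality then gives
\[
\varpi_k:=\E\big[\|\Pi_k\|^{2\zeta-\beta}\|\wedge^2\Pi_k\|^{\beta-\zeta}\big]\to0 .
\]
Let $x=\Pi_ke$ and $x'=\Pi_ke'$ with $|x'|\le|x|$, and let $\varsigma$ be the sine of their angle. Then $|x'|\varsigma\le\|\Pi_k\||e-e'|$ and $|x'|^2\varsigma\le\|\wedge^2\Pi_k\||e-e'|$. Moreover
\[
|\varphi(x)-\varphi(x')|\le\|\varphi\|_\infty\big(|x|^\beta-|x'|^\beta\big)+C[\varphi]\,(|x'|\varsigma)^{2\zeta-\beta}(|x'|^2\varsigma)^{\beta-\zeta},
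\]
with norms taken on the sphere. Taking expectations,
\begin{equation}\label{eq:ly}
\|\cT^k\varphi\|_\zeta\le C\varpi_k\|\varphi\|_\zeta+C\|\varphi\|_\infty .
\end{equation}

\emph{Step 3: mixing.} For H\"older $\varphi$, the maximum of $\cT^k\varphi/h$ decreases to some $m_+$, and the minimum increases to some $m_-$. By \eqref{eq:ly}, the sequence $\cT^k\varphi$ has a uniform limit point $\psi$. For each $j$, the function $\cT^j\psi/h$ attains its maximum $m_+$ at some $e_j$. So $\psi/h=m_+$ at $Se_j$ for every word $S$ of length $j$. Pass to a subsequence with $e_j\to e$, choose $S$ with $\ip{Se}{g_1}\ne0$, and pad it on the left with powers of $S_1$. This gives $\psi(e_*)/h(e_*)=m_+$. The same holds for $m_-$, so the oscillation of $\cT^k\varphi/h$ decreases to $0$.

It follows that $\mu$ is unique. By compactness, $\mu_\theta$ and $h_\theta$ are continuous in $\theta$. The constants above, and the integer in Step 1, can now be chosen uniformly, which gives (c).

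\emph{Step 4: dependence on $\theta$.} The sequence $\varpi_k$ is submultiplicative and continuous in $\theta$, so it tends to $0$ uniformly. By Dini's theorem, the oscillation in Step 3 tends to $0$ uniformly over $\theta$ and $\|\varphi\|_\zeta\le1$. Applying \eqref{eq:ly} twice, some fixed power of $\cT_\theta$ halves $\|\cdot\|_\zeta$ on the kernel of $\mu_\theta$. So each $\varphi$ in this kernel equals $\psi-\cT_\theta\psi$ for some $\psi$ with $\|\psi\|_\zeta\le C\|\varphi\|_\zeta$.

Since $\E h_\theta(A(\theta')z)=(1+O(\kappa^\zeta))h_\theta(z)$, we have $|\Lambda_{\theta'}(\beta(\theta))|\le C\kappa^\zeta$. The function $\Lambda_{\theta'}$ is convex and $\Lambda_{\theta'}(\zeta)\le-c$, so $|\beta(\theta)-\beta(\theta')|\le C\kappa^\zeta$. Consequently
\[
|\mu_{\theta'}(\varphi)|=|\mu_{\theta'}(\cT_{\theta'}\psi-\cT_\theta\psi)|\le C\kappa^\zeta\|\varphi\|_\zeta .
\]
For a general test function, apply this to its even part minus its $\mu_\theta$-mean. This proves (b) for $\mu_\theta$, and hence for $h_\theta$.

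\emph{Step 5: normalization.} Let $Y=h(Ae)/h(e)$, which has mean $1$. Invariance of $\mu$, applied to the function $h\log h$ on the sphere, gives
\[
\beta\int\E[h(Ae)\log|Ae|]\,\dd\mu=\int h\,\E[Y\log Y]\,\dd\mu .
\]
The right side is positive, because the support of $\mu$ is invariant and so contains $e_*$, where $Y$ is not constant. The left side is $\zeta$-H\"older in $\theta$. We may therefore rescale $h_\theta$ to obtain (a) without losing (b).
\end{proof}

For a function $\Psi$ defined near $0\in\R^n$, define its \emph{flux} at radius $r$ by
\[
J^\theta_r\Psi=\int\E\big[\big(\chi(|Az|/r)-\chi(|z|/r)\big)\Psi(Az)\big]\,\mathfrak m_\theta(\dd z).
\]
It involves only the values of $\Psi$ on a ball of radius $Cr$, and $J^\theta_r\Psi=J^\theta_1(r^{-\beta}\Psi(r\,\cdot))$. In polar coordinates,
\[
J_1^\theta u=\int\E\,j(Ae)\,\mu_\theta(\dd e),\qquad j(x)=\int_0^\infty\big(\chi(t|x|)-\chi(t)\big)u(tx)\,t^{-\beta-1}\dd t .
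\]
For $u=h_\theta$ we get $j(x)=h_\theta(x)\log|x|$, so $J^\theta_1h_\theta=1$. For bounded $x$ the integrand vanishes when $t<c$, and $\int_c^\infty t^{\zeta-\beta-1}\dd t<\infty$. So $j$ is $\zeta$-H\"older in $x$ when $u$ is, and it is Lipschitz in $\beta$. Lemma~\ref{lem:eig}(b) now gives
\begin{equation}\label{eq:J}
|J_1^\theta u-J_1^{\theta'}u'|\le C\kappa^\zeta\|u\|_\zeta+C\|u-u'\|_\infty,
\end{equation}
with norms taken on a fixed ball.

\begin{lemma}\label{lem:ren}
Suppose that $\Psi(0)=0$ and that, on a fixed neighborhood of $0$,
\begin{equation}\label{eq:hyp}
|\Psi(z)-\Psi(z')|\le C\bar z^{\beta-\zeta}|d|^\zeta,\qquad|\Psi(z)-\E\Psi(A(\theta)z)|\le C|z|^{2\zeta}.
\end{equation}
Then $J_0^\theta\Psi=\lim_{r\to0}J^\theta_r\Psi$ exists, and $|J_r^\theta\Psi-J_0^\theta\Psi|\le Cr^{2\zeta-\beta}$. Moreover $\Psi(z)/h_\theta(z)\to J^\theta_0\Psi$ as $z\to0$, uniformly over $\theta$ and all such $\Psi$.
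\end{lemma}
\begin{proof}
For $r'<r$, invariance of $\mathfrak m$ gives
\[
J_{r'}\Psi-J_r\Psi=\int\big(\chi(|z|/r')-\chi(|z|/r)\big)\big(\Psi(z)-\E\Psi(Az)\big)\,\dd\mathfrak m=O(r^{2\zeta-\beta}).
\]
For the last claim, take any $\theta_j\to\theta$, functions $\Psi_j$ satisfying \eqref{eq:hyp} at $\theta_j$, and $r_j\to0$. A subsequence of $r_j^{-\beta(\theta_j)}\Psi_j(r_j\cdot)$ converges locally uniformly to some $u$. This limit satisfies the first bound of \eqref{eq:hyp} on $\R^n$, and it is \emph{harmonic}, meaning $\E u(Az)=u(z)$. By \eqref{eq:J}, $J_0^{\theta_j}\Psi_j\to J_1^\theta u$. Since $J_1h=1$, it suffices to prove that $u/h$ is constant. We use an argument of Choquet--Deny type.

Let $v=(\sup u/h)h-u\ge0$. Let $\mathcal V$ be the closure of the rescalings $t^{-\beta}v(t\,\cdot)$, $t>0$. This is a compact set of nonnegative harmonic functions, and each of them has a $\Gamma$-invariant zero set. As $\inf v/h=0$, some $v_1\in\mathcal V$ vanishes at a nonzero point $z_*$. By Lemma~\ref{lem:orb} we may assume that $Pz_*\ne0$, where $P=e_*e_*^\top=\lim_k\lambda^{-k}S_1^k$.

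Let $v_2$ be a limit point of the rescalings of $v_1$ by $t=\lambda^{2k}$, $k\to\infty$. Fix $l\in\mathbb Z$ and $S^{(1)},\dots,S^{(m)}\in\Gamma$. The function $v_1$ vanishes at $S_1^{k_m}S^{(m)}\cdots S_1^{k_1}S^{(1)}S_1^{k_0}z_*$. Letting all $k_i\to\infty$ with $\sum k_i=2k+l$, we find that $v_2$ vanishes at $\lambda^l\prod_i\ip{S^{(i)}e_*}{e_*}\,Pz_*$. So $v_2$ vanishes on $G\cdot Pz_*$, where $G$ is the closed subsemigroup of $\R^\times$ generated by $\lambda^{\pm1}$ and the nonzero numbers $\ip{Se_*}{e_*}$, $S\in\Gamma$. Since $\R^\times/\lambda^{\mathbb Z}$ is compact, $G$ is a group.

Take $i\ne1$ with $K_{1i}\ne0$. Then $t_k=\ip{S_i^ke_*}{e_*}=1-q+q(1-\eta K_{ii})^k$ for some $q\in(0,1)$. The ratios $t_{k+1}t_{k-1}/t_k^2$ differ from $1$ and tend to $1$. Thus $G$ is not discrete. It contains $\lambda<0$, so $G=\R^\times$, and $v_2=0$ on the line $\R e_*$.

Suppose that $m_2=\sup v_2/h>0$. Some limit $v_3$ of rescalings of $v_2$ has $v_3=m_2h$ at a nonzero point, and hence on its whole orbit. Directions in this orbit approach $\pm e_*$. But $v_3$ vanishes on $\R e_*$, so the H\"older bound forces $v_3/h\to0$ along them, a contradiction. Hence $0=v_2\in\mathcal V$.

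For each $\iota>0$ there is thus $t$ with $v\le\iota h$ on the annulus $t<|z|\le t\max\|A\|$. Start from $|z|\le t$ and stop $\Pi_kz$ on entering this annulus. As $\Pi_kz\to0$ almost surely, optional stopping gives $v(z)\le\iota h(z)$. Therefore $u/h\to\sup u/h$ at $0$. Applying this to $-u$ shows that $u/h$ is constant.
\end{proof}

\subsection{A single spike}
Write $H(\theta,z)=h_\theta(z)$ and $H^\pm(\theta,z)=V_{\beta(\theta)\pm\gamma}(\theta,z)$. On pairs of vectors, $A$ acts on each component, and these functions are summed over the components.

\begin{lemma}\label{lem:bar}
Given $C_0$, the following holds when $R$ is large and $r_0$ is small. Let $(\theta_k,v_k)$ be adapted, with $v_k$ in $\R^n$ or $\R^n\times\R^n$. Suppose that before a stopping time $T$ we have $|v_k|\ge R\epsilon$ and
\[
|v_{k+1}-A_{k+1}(\theta_k)v_k|\le C_0\big(\epsilon+|v_k|\min\{|v_k|,r_0\}\big),\qquad|\theta_{k+1}-\theta_k|\le C_0\min\{|v_k|,r_0\}^2 .
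\]
Write $H_k=H(\theta_k,v_k)$ with $H_\infty=0$, and similarly $H_k^\pm$.
\begin{enumerate}
\item[(i)] $\E[|v_k|^\zeta;k\le T]\le C\rho^k|v_0|^\zeta$.
\item[(ii)] Let $R\epsilon\le|v_0|\le\delta\le r_0$, and let $\tau$ be the minimum of $T$ and the first time that $|v_k|>\delta$. Then
\[
\E\sum_{k\le\tau}H_k^-\le CH_0^-,\qquad\E\sum_{k<\tau}|v_k|^{2\zeta_0}\le C\delta^\gamma H_0,\qquad|\E H_\tau-H_0|\le C(\delta^\gamma H_0+\epsilon^\gamma H_0^-).
\]
\item[(iii)] If $\epsilon=0$ and $|v_0|\le1$, then with a constant depending on $r_0$,
\[
\E\sum_{k\le T}\min\{|v_k|^{2\zeta_0},|v_k|^\zeta\}+\sup_k\E[\min\{H_k,1\};k\le T]\le CH_0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The error in one step is a small fraction of $|v_k|$, and $\theta$ moves little. So the strict inequality of Lemma~\ref{lem:eig}(c) for $V_\zeta$ persists, which gives (i).

For $|v_k|\le r_0$, Lemma~\ref{lem:eig}(b) shows that $|\beta(\theta_{k+1})-\beta(\theta_k)|\log(1/|v_k|)\le C|v_k|^\gamma$. Also $|h_\theta(x)-h_\theta(x')|\le C(|x|+|x'|)^{\beta-\gamma}|x-x'|^\gamma$. Writing $\E_k$ for conditional expectation, we get for $k<\tau$
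\[
\E_kH^-_{k+1}\le\rho H_k^-,\qquad\E_kH^+_{k+1}\ge\rho^{-1}H_k^+,\qquad|\E_kH_{k+1}-H_k|\le C(H_k^++\epsilon^\gamma H_k^-).
\]
Assume first that $T$ is bounded. The first inequality gives the first claim of (ii). The second gives $\E\sum_{k<\tau}H_k^+\le C\E H_\tau^+\le C\delta^\gamma\E H_\tau$. The third then gives
\[
|\E H_\tau-H_0|\le C\delta^\gamma\E H_\tau+C\epsilon^\gamma H_0^- .
\]
For small $r_0$ the first term on the right is absorbed, and $\E H_\tau\le CH_0$. Since $|v_k|^{2\zeta_0}\le CH_k^+$, part (ii) follows. For unbounded $T$, pass to the limit using (i).

If $|v_0|>r_0$, then (iii) follows from (i). Otherwise apply (ii) with $\delta=r_0$, both to $T$ and to $\min\{T,k\}$. The event $|v_\tau|>r_0$ has probability at most $CH_0$, and (i) controls what happens after it.
\end{proof}

For the rest of this subsection let $\epsilon=0$. We cut off the high part of a spike. At each time $k$, stop with probability $\chi(|z_k|/r_0)$, and call the resulting time $T$. Define
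\[
\Delta(w)=(\theta_T-\theta_0,\ z_T)\in\R^{D}\times\R^n,
\]
using the limit $(\theta_\infty-\theta_0,0)$ if $T=\infty$. The stopped chain stays in a tube of radius $Cr_0$. We take $r_0$ so small that $p=0$ and Assumption~\ref{a:ret} applies on this tube. Couple all starting points by using the same batches and the same uniform variables for stopping. Then $\sD(w,w')=\E|\Delta(w)-\Delta(w')|^\zeta$ satisfies the triangle inequality.

\begin{lemma}\label{lem:coup}
For small $r_0$, the following hold on the tube.
\begin{enumerate}
\item[(a)] $\E|\Delta(w)|^{\zeta_0}\le C|z|^{\beta(\theta)}$.
\item[(b)] $\sD(w,w')\le C(|d|+\kappa)^\zeta$.
\item[(c)] $\sD((\theta,z),(\theta,z'))\le C\bar z^{\beta(\theta)-\zeta}|d|^\zeta$.
\item[(d)] For each $q>0$ and all small $\kappa$, $\sD((\theta,z),(\theta',z))\le C_q\kappa^\zeta\log(1/\kappa)\,(|z|^{\beta(\theta)}+\kappa^q)$.
\end{enumerate}
\end{lemma}
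\begin{proof}
Since $|z_T|\ge r_0$ when $T<\infty$, we have $|\Delta|\le C\sum_{k\le T}|z_k|^2$. So (a) follows from Lemma~\ref{lem:bar}(iii).

Condition on the first step. Exactly one of two coupled chains stops with probability at most $C|d|\mathbf 1\{\bar z\ge r_0\}$, and $\Delta$ is bounded. Both stop only if $\bar z\ge r_0$, and then the difference is $(0,d)$. With \eqref{eq:lip}, this gives
\begin{equation}\label{eq:rec}
\sD(w,w')\le C\bar z^\zeta(|d|+\kappa\bar z)^\zeta+\mathbf 1\{|z|,|z'|\le2r_0\}\,\E\sD(w_1,w_1').
\end{equation}
When we iterate \eqref{eq:rec}, the last term decays exponentially, by (a) and Lemma~\ref{lem:bar}(i).

(b) Let $\mathsf S=V_\zeta(\theta,d)+\kappa^\zeta(1+C_1V_\zeta(w)+C_1V_\zeta(w'))$. For $|z|,|z'|\le2r_0$,
\[
d_1=A(\theta)d+O(r_0|d|+\kappa\bar z),\qquad\kappa_1\le\kappa+Cr_0(|d|+\kappa\bar z),
\]
with constants independent of $r_0$. By subadditivity and Lemma~\ref{lem:eig}(c),
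\[
\E\mathsf S_1-\mathsf S\le-c|d|^\zeta+(C-cC_1)(\kappa\bar z)^\zeta+C(1+C_1)r_0^\zeta(|d|+\kappa\bar z)^\zeta .
\]
Choose $C_1$ large and then $r_0$ small. The right side is then at most $-c(|d|+\kappa\bar z)^\zeta$. Iterating \eqref{eq:rec} gives $\sD\le C\mathsf S$.

(c) Suppose that $\theta=\theta'$ and $|z'|\le|z|$. After one step, $|\theta_1-\theta_1'|\le C\bar z|d|$. By (b), replacing $\theta_1'$ by $\theta_1$ costs at most $C\bar z^\zeta|d|^\zeta$. Doing this at every step produces two normal components $z_k,z_k'$ over the same path $\theta_k$, and
\[
\sD(w,w')\le C\,\E\sum_k\bar z_k^\zeta|d_k|^\zeta .
\]
The sum runs up to the first time that one component exceeds $2r_0$ in norm. Put $t=|d|/|z|\le2$ and $v_k=(z_k,d_k/t)$. By \eqref{eq:lip}, this process satisfies the hypotheses of Lemma~\ref{lem:bar}. Also $\bar z_k^\zeta|d_k|^\zeta\le Ct^\zeta\min\{|v_k|^{2\zeta},|v_k|^\zeta\}$. So Lemma~\ref{lem:bar}(iii) bounds the sum by $Ct^\zeta|z|^\beta$.

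(d) Geodesic and Euclidean distances on $M$ are comparable, so we may use the former. Let $\omega(\theta,z)$ be the supremum of $\sD((\theta,z),(\theta',z))$ over $\theta'$ within distance $\kappa$ of $\theta$. After one step from such a pair, $|z_1-z_1'|\le C\kappa|z|$, and $\theta_1,\theta_1'$ are within distance $\kappa(1+C|z|^2)$. Use (c) to replace $z_1'$ by $z_1$. Then use (b) to move $\theta_1'$ along a geodesic until it is within distance $\kappa$ of $\theta_1$. Together with \eqref{eq:rec}, this gives
\[
\omega(w)\le C\kappa^\zeta|z|^{\beta(\theta)-C\kappa^\zeta}+\mathbf 1\{|z|\le2r_0\}\,\E\omega(w_1).
\]
We have $|z|^{\beta(\theta)-C\kappa^\zeta}\le C_q|z|^{\beta(\theta)}+\kappa^q$, as one sees by comparing $|z|$ with $\kappa^{q/\zeta}$. Iterate $C_q\log(1/\kappa)$ times. By Lemma~\ref{lem:bar}(iii), each step contributes at most $C_q\kappa^\zeta(|z|^{\beta(\theta)}+\kappa^q)$. The remainder is at most $\kappa^{q+\zeta}$.
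\end{proof}

Let $\mathcal F$ be the set of functions $\varphi$ with $\varphi(0)=0$ and $[\varphi]\le1$, and put $\|\sN\|_*=\sup_{\varphi\in\mathcal F}|\sN(\varphi)|$.

\begin{proposition}\label{prop:ker}
There are measures $\sN_\theta$ on $\R^{D+n}\setminus0$ with $\int|x|^{\zeta_0}\dd\sN_\theta\le C$ and the following properties. Uniformly over $\theta$ and $\varphi\in\mathcal F$, the function $\Psi_\theta(z)=\E\varphi(\Delta(\theta,z))$ satisfies
\begin{equation}\label{eq:N}
\lim_{z\to0}\Psi_\theta(z)/h_\theta(z)=\sN_\theta(\varphi),\qquad|\sN_\theta(\varphi)-J_r^\theta\Psi_\theta|\le Cr^{2\zeta-\beta(\theta)}.
\end{equation}
Moreover $\|\sN_\theta-\sN_{\theta'}\|_*\le C\kappa^\zeta\log(2+1/\kappa)$.
\end{proposition}
\begin{proof}
The first bound of \eqref{eq:hyp} is Lemma~\ref{lem:coup}(c). For $|z|\le r_0$, the first step adds $O(|z|^2)$ to $\Delta$ and ends within $O(|z|^2)$ of $(\theta,Az)$. So Lemma~\ref{lem:coup}(b) gives the second bound. Lemma~\ref{lem:ren} now yields \eqref{eq:N} for a linear functional $\sN_\theta$. By Lemma~\ref{lem:coup}(a), the measures $\Prob(\Delta\in\cdot)/h_\theta(z)$ have bounded moments of order $\zeta_0<\zeta$. They also have bounded support. Hence $\sN_\theta$ is integration against their vague limit on $\R^{D+n}\setminus0$.

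For small $\kappa$, let $r$ be a fixed power of $\kappa$ with $r^{2\zeta-\sup\beta}\le\kappa^\zeta$. The functions $u_\theta=r^{-\beta(\theta)}\Psi_\theta(r\,\cdot)$ are bounded in $\|\cdot\|_\zeta$ on fixed balls. Lemma~\ref{lem:coup}(d) with $\kappa^q\le r^2$, together with Lemma~\ref{lem:eig}(b), gives $\|u_\theta-u_{\theta'}\|_\infty\le C\kappa^\zeta\log(1/\kappa)$. The last claim follows from \eqref{eq:J} and \eqref{eq:N}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\paragraph{Step 1: high spikes.} For $\epsilon>0$, let $\sigma$ be the first time that the run is within distance $R\epsilon$ of $M$ or is discarded. Suppose that $\epsilon\to0$ and that the starting points converge to a point $w$ of the tube. We claim that
\begin{equation}\label{eq:soft}
\Prob(\sigma\le\log^2\epsilon)\to1,\qquad W_\sigma\ \text{converges in law to the noiseless }W_\infty\text{ started at }w .
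\end{equation}
Fix a small $\iota>0$. By Assumption~\ref{a:ret}, there is a fixed time at which, with probability at least $1-\iota$, the noiseless run is discarded or is within $\iota/2$ of $W_\infty$. The law of the run up to that time is weakly continuous in the starting point and in $\epsilon$. Now consider a run started with $|z|\le\iota$. By Lemma~\ref{lem:bar}(i), the probability that before $\sigma$ it leaves $\{|z|\le r_0\}$, or moves along $M$ by more than $\iota$, is $O(\iota^{\zeta/2})$. The probability that it stays in $\{R\epsilon<|z|\le r_0\}$ for $k$ steps is at most $C\rho^k\epsilon^{-\zeta}$. This proves \eqref{eq:soft}. The same argument with $\epsilon=0$ shows that $\Phi(w)=\E_w\phi(W_\infty)$ is continuous for continuous $\phi$.

\paragraph{Step 2: the Feller process.} The measure $\sN_\theta$ is carried by pairs $(u,z)$ with $\theta+u\in M$ and either $z=0$ or $|z|\ge r_0$. The part with $|z|\ge r_0$ has bounded mass. Let $\nu(\theta,\cdot)$ be the integral against $\sN_\theta(\dd u,\dd z)$ of the law of $W_\infty$ started at $(\theta+u,z)$.

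By the strong Markov property, $\Phi(w)=\E\Phi(W_T)$. The function $\Phi$ equals $\phi$ on $M$. On the part of the tube with $|z|\ge r_0$, approximate $\Phi$ uniformly by Lipschitz functions. Since $\Prob(T<\infty)\le CH(w)$, Proposition~\ref{prop:ker} gives \eqref{eq:gen}. Being a uniform limit, $\cL\phi$ is continuous. From now on, $\sN_\theta$ denotes its marginal in $u$. Then $\nu(\theta,\theta+\cdot)$ and $\sN_\theta$ differ by a measure of bounded total variation, so
\[
\cL'\phi(\theta)=\int\big(\phi(\theta+u)-\phi(\theta)\big)\sN_\theta(\dd u)\quad\text{satisfies}\quad\|\cL\phi-\cL'\phi\|_\infty\le C\|\phi\|_\infty .
\]

The operator $\cL$ is densely defined and satisfies the positive maximum principle. By the Hille--Yosida theorem \cite[Theorem 4.2.2]{EK}, its closure generates a Feller semigroup once $\ell-\cL$ has dense range for some $\ell>0$.

To check this, extend $\sN_x$ to $x\in\R^D$ by using the nearest point of $M$ and a smooth cutoff. The last bound of Proposition~\ref{prop:ker} is preserved. For small $\delta$, mollify in $x$ at scale $\delta$, push forward by the $1$-Lipschitz map $u\mapsto(1-\delta/|u|)_+u$, and drop the mass at $0$. The resulting measures $\sN_x^\delta$ have mass at most $C\delta^{-\zeta_0}$, and
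\[
\|\sN^\delta_x-\sN_x\|_*\le C\delta^\zeta\log\tfrac1\delta+C\delta^{\zeta-\zeta_0}\le C\delta^{c_1},\qquad
\|\sN_x^\delta-\sN^\delta_{x'}\|_*\le C_2|x-x'|^\zeta\log\tfrac1\delta .
\]
For $|x-x'|\ge\delta$, the second bound is inherited from Proposition~\ref{prop:ker}. For $|x-x'|<\delta$, it holds because the two mollifiers differ by $C|x-x'|/\delta$ in $L^1$, while $\sN$ varies by $C\delta^\zeta\log\frac1\delta$ on their supports.

Let $\cL_\delta$ be the bounded jump generator on $\R^D$ with kernel $\sN^\delta$. For small $t$ we have $(I+t\cL_\delta)\phi(x)=\int\phi(x+u)\,\pi_x(\dd u)$ for probability measures $\pi_x$. The difference of its values at $x$ and $x'$ equals
\[
\int\big(\phi(x+u)-\phi(x'+u)\big)\pi_x(\dd u)+t\,(\sN^\delta_x-\sN^\delta_{x'})\big(\phi(x'+\cdot)-\phi(x')\big).
\]
So $I+t\cL_\delta$ multiplies $[\phi]$ by at most $1+C_2t\log\frac1\delta$. It follows that $[e^{t\cL_\delta}\phi]\le\delta^{-C_2t}[\phi]$ for all $t$.

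Fix $t_0=c_1/(2C_2)$. Given a $\zeta$-H\"older function $F$ on $M$, extend it to $\R^D$ with the same norms, and put $\phi=\int_0^{t_0}e^{-\ell t}e^{t\cL_\delta}F\,\dd t$. Then $(\ell-\cL_\delta)\phi=F-e^{-\ell t_0}e^{t_0\cL_\delta}F$. Therefore, on $M$,
\[
\|(\ell-\cL)\phi-F\|_\infty\le(e^{-\ell t_0}+C/\ell)\|F\|_\infty+C\delta^{c_1/2}[F].
\]
Choose $\ell$ large and let $\delta\to0$. By density, every $F\in C(M)$ is then within distance $\|F\|_\infty/2$ of the range. A linear subspace with this property is dense. This proves part 1. It also shows that the martingale problem for $\cL$ has a unique solution \cite[Theorem 4.4.1]{EK}.

\paragraph{Step 3: the rate at which spikes begin.} Fix $\theta$, and let $Z_{k+1}=A_{k+1}Z_k+B_{k+1}$ with $|Z_0|\le R$. Then $Z_k$ has the law of
\[
\sum_{j<k}\Pi_j^\top B_{j+1}+\Pi_k^\top Z_0 .
\]
By Lemma~\ref{lem:eig}(c), this converges in $L^{\beta-\gamma/2}$, uniformly in $\theta$ and $Z_0$. The function $G(z)=\E h_\theta(Az+B)-h_\theta(z)$ is jointly continuous and is $O((1+|z|)^{\beta-\gamma})$. So $\E G(Z_k)$ converges uniformly to a continuous function $a(\theta)$. As $N\to\infty$,
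\begin{equation}\label{eq:src}
\E h_\theta(Z_N)=N(a(\theta)+o(1)),\qquad\E|Z_N|^{\beta-\gamma}\le C .
\end{equation}

To see that $a>0$, take $Z_0=0$ and a unit vector $e$. Then $\ip{Z_N}e$ has the law of $\sum_{j<N}\ip{B_{j+1}}{\Pi_je}$. Given the batches, this is a linear combination of the independent variables $\xi$. By the Paley--Zygmund inequality, its absolute moment of order $\beta$ is at least $cY^\beta$, where $Y$ is the largest absolute coefficient.

Optional stopping for $h_\theta$ shows that $|\Pi_je|$ ever exceeds $t\ge1$ with probability at least $ct^{-\beta}$. It does so at some time $j\ge N$ with probability at most $C\rho^N$. At the first such time $j$, the next batch contains, with probability at least $1/n$, an index $i$ with $|\ip{g_i}{\Pi_je}|\ge ct$. So $\Prob(Y\ge ct)\ge ct^{-\beta}$ for $1\le t\le e^{cN}$ and large $N$. Integrating gives $\E Y^\beta\ge cN$. Averaging over $\mu_\theta(\dd e)$ gives $\E h_\theta(Z_N)\ge cN$.

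\paragraph{Step 4: one block.} Let $N=\lceil\sqrt{\log(1/\epsilon)}\,\rceil$. A \emph{block} starts at a point $(\theta,z)$ with $|z|\le R\epsilon$. It runs for $N$ steps, and then continues until the first time $\sigma\ge N$ at which the run is within $R\epsilon$ of $M$ or is discarded. Set $\theta_\sigma=\partial$ if the run is discarded or $\sigma=\infty$. We claim that for each $\zeta$-H\"older $\phi$, uniformly in the starting point,
\begin{equation}\label{eq:block}
\E\phi(\theta_\sigma)-\phi(\theta)=Na(\theta)\epsilon^{\beta(\theta)}\big(\cL\phi(\theta)+o(1)\big).
\end{equation}

Since $C^N=\epsilon^{-o(1)}$, induction in \eqref{eq:nf} gives, for $k\le N$ and $Z_0=z/\epsilon$, the deterministic bounds
\begin{equation}\label{eq:first}
|z_k|\le\epsilon^{1-o(1)},\qquad|z_k-\epsilon Z_k|+|\theta_k-\theta|\le\epsilon^{2-o(1)} .
\end{equation}
Hence $\phi(\theta_N)-\phi(\theta)=o(\epsilon^{\beta(\theta)})$. By \eqref{eq:src} and Lemma~\ref{lem:eig}(b),
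\begin{equation}\label{eq:HN}
\E H(W_N)=N\epsilon^{\beta(\theta)}(a(\theta)+o(1)),\qquad\epsilon^\gamma\,\E H^-(W_N)\le C\epsilon^{\beta(\theta)} .
\end{equation}

Fix $\delta\le r_0$. Let $\tau$ be the minimum of $\sigma$ and the first time that $|z_k|>\delta$. Call the block \emph{high} if $\tau<\sigma$. Condition on $W_N$. On a block that is not high we have $H(W_\tau)\le C\epsilon^\gamma H^-(W_\tau)$. So Lemma~\ref{lem:bar}(ii) gives
\begin{gather*}
\E_N|\theta_\tau-\theta_N|^\zeta\le C\delta^\gamma H(W_N),\\
\E_N[H(W_\tau);\text{high}]=H(W_N)(1+O(\delta^\gamma))+O(\epsilon^\gamma H^-(W_N)).
\end{gather*}
Both statements are trivial if $\sigma=N$.

On a high block, $W_\tau$ lies in a compact set on which $H$ is bounded below. By \eqref{eq:soft} and \eqref{eq:gen},
\[
\E_\tau\phi(\theta_\sigma)-\phi(\theta_\tau)=H(W_\tau)\big(\cL\phi(\theta_\tau)+o_\delta(1)+o_\epsilon(1)\big).
\]
Here $o_\delta(1)\to0$ as $\delta\to0$, and $o_\epsilon(1)\to0$ as $\epsilon\to0$ for fixed $\delta$. The displacement bound and the continuity of $\cL\phi$ let us replace $\phi(\theta_\tau)$ and $\cL\phi(\theta_\tau)$ by their values at $\theta_N$, at a cost of $o_\delta(1)H(W_N)$ in expectation. Therefore
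\[
\E_N\phi(\theta_\sigma)-\phi(\theta_N)=H(W_N)\big(\cL\phi(\theta)+o_\delta(1)+o_\epsilon(1)\big)+O(\epsilon^\gamma H^-(W_N)).
\]
Take expectations, use \eqref{eq:HN}, and let $\epsilon\to0$ and then $\delta\to0$. This proves \eqref{eq:block}.

\paragraph{Step 5: convergence.} Cut the run into consecutive blocks. Let $\hat X^\epsilon$ stay at the base point $\theta$ of each block for the \emph{nominal time} $Na(\theta)\epsilon^{\beta(\theta)}$, which tends to $0$ uniformly. By \eqref{eq:block}, the process $\phi(\hat X^\epsilon_t)-\int_0^t\cL\phi(\hat X^\epsilon_s)\dd s$ is a martingale up to an error that is uniformly $o(1)$ on bounded intervals. The state space is compact, and the H\"older functions form a dense algebra. So Aldous's criterion, applied with $\phi$ and $\phi^2$, gives tightness in the Skorokhod topology. Every limit point solves the martingale problem for $\cL$. By Step 2, $\hat X^\epsilon$ converges in law to $X$.

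It remains to compare the two clocks. Fix $\delta=r_0$ and consider a block based at $\theta$.
\begin{itemize}
\item By \eqref{eq:first}, its first $N$ iterates are within $o(1)$ of $\theta$. Together they last $1+o(1)$ times the nominal time.
\item For $N\le k<\tau$ we have $|z_k|>\epsilon$, so $\epsilon^{\beta(\theta_k)}\le C\epsilon^\gamma H^-(W_k)$. By Lemma~\ref{lem:bar}(ii) and \eqref{eq:HN}, these iterates last $O(1/N)$ times the nominal time on average.
\item By Step 4, the block is high with probability at most $C$ times its nominal time. So a bounded nominal interval contains $O(1)$ high blocks on average. By \eqref{eq:soft}, with probability tending to $1$, each of them ends within $\log^2\epsilon$ steps after $\tau$. These steps last a time $o(1)$.
\end{itemize}
Delete all but the first $N$ iterates of each block. The deleted time tends to $0$ in probability on bounded intervals. With probability tending to $1$, what remains is uniformly within $o(1)$ of $\hat X^\epsilon$ after a time change of slope $1+o(1)$. This proves part 2. \qed

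\subsection{Proof of Theorem~\ref{thm:tail}}

\paragraph{Step 1: small jumps.} Let $\varphi\in\mathcal F$ be a bounded function on $\R^D$. For small $s$, put $\Psi^s_\theta(z)=\E_{(\theta,sz)}\varphi((\theta_T-\theta)/s^2)$. Apply \eqref{eq:N} at radius $\iota s$ to $\varphi(\cdot/s^2)$, whose seminorm is at most $s^{-2\zeta}$. This gives
\begin{equation}\label{eq:sc}
\big|s^{\beta(\theta)}\sN_\theta(\varphi(\cdot/s^2))-J^\theta_\iota\Psi^s_\theta\big|\le C\iota^{2\zeta-\beta(\theta)} .
\end{equation}
As $s\to0$, the variable $(\theta_T-\theta)/s^2$ converges in probability to
\[
\Delta^0_\theta(z)=\sum_{k\ge0}Q^0_{\theta,k+1}(\Pi_kz),
\]
uniformly over $\theta$ and bounded $z$. Here $Q^0_{\theta,k+1}$ is \eqref{eq:quad} for the batch used at step $k+1$. Indeed, each fixed term converges by \eqref{eq:nf} and \eqref{eq:quad}, and Lemma~\ref{lem:bar}(i) controls the tail of the sum.

So $J^\theta_\iota\Psi^s_\theta$ converges uniformly in $\theta$ for each $\iota$. By \eqref{eq:sc}, the limit
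\begin{equation}\label{eq:stable}
\nu^0_\theta(\varphi)=\lim_{r\to0}r^{\alpha(\theta)}\sN_\theta(\varphi(\cdot/r))
\end{equation}
exists uniformly, and it is continuous in $\theta$. It satisfies $\nu_\theta^0(\varphi(\cdot/t))=t^{-\alpha}\nu^0_\theta(\varphi)$. Applying this scaling to $\min\{1,|u|^\zeta\}$ shows that, for bounded Lipschitz $\varphi$, no contribution escapes to $0$ or to infinity. On such functions, $\nu^0_\theta$ is therefore integration against an $\alpha(\theta)$-stable L\'evy measure, possibly zero. The bounded difference between $\nu(\theta,\theta+\cdot)$ and $\sN_\theta$ disappears in \eqref{eq:stable}.

\paragraph{Step 2: $\nu^0_\theta\ne0$ at non-degenerate points.} The map $\Delta^0_\theta$ is a random quadratic map. Let $\mathcal Z$ be the set of $z$ for which $\Delta_\theta^0(z)$ is almost surely constant. It is an algebraic cone. It is $\Gamma$-invariant, because $\Delta^0(z)=Q^0(z)+\tilde\Delta^0(Az)$ with $\tilde\Delta^0$ an independent copy. Being algebraic, it is also invariant under $I+tg_ig_i^\top$ for all real $t$.

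Suppose that $\mathcal Z\ne\{0\}$. By Lemma~\ref{lem:orb} it contains $\R g_1$. If it contains a subspace $E$ that is not orthogonal to $g_i$, then it contains $x+\R g_i$ for a dense set of $x\in E$, and hence it contains $E+\R g_i$. By connectedness, $\mathcal Z=\R^n$. So $\Delta^0(z)=\mathsf q(z,z)$ for a deterministic symmetric bilinear map $\mathsf q$. For the batch $(i,\dots,i)$ we get $Q^0(z)=\mathsf q(z,z)-\mathsf q(S_iz,S_iz)$. Dividing by $\eta\ip{g_i}z$ gives
\[
\mathrm{pr}_\theta\nabla^2f_i\,Uz=-2\mathsf q(g_i,z)+\eta\ip{g_i}z\,\mathsf q(g_i,g_i).
\]
At $z=g_j+\frac{\eta K_{ij}}{2-\eta K_{ii}}g_i$, this reads $\mathsf T_{ij}=-2\mathsf q(g_i,g_j)$. The right side is symmetric in $i,j$, which contradicts non-degeneracy. Hence $\mathcal Z=\{0\}$.

Let $\varphi(u)=\min\{1,|u|\}$. By compactness, $\E\varphi(\Delta^0_{\theta'}(z)-\tilde\Delta^0_{\theta'}(z))\ge c$ for $1\le|z|\le C$ and $\theta'$ near $\theta$. As $\varphi$ is subadditive, $\E\varphi(x+\Delta^0_{\theta'}(z))\ge c/2$ for every $x$.

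Start the noiseless chain at $w=(\theta,z)$ with $|z|\le s$, and let $\tau$ be the first time that $|z_k|>s$. By Lemma~\ref{lem:bar}(ii), for small $s$,
\[
\E\big[H(W_\tau);\ \tau<\infty,\ |\theta_\tau-\theta|^\zeta\le s^{\gamma/2}\big]\ge H(w)/2 .
\]
On this event $H(W_\tau)\le Cs^{\beta(\theta)}$, so the event has probability at least $cH(w)s^{-\beta(\theta)}$. The strong Markov property at $\tau$ and the convergence in Step 1 now give $\E\varphi((\theta_T-\theta)/s^2)\ge cH(w)s^{-\beta(\theta)}$. Let $z\to0$ and then $s\to0$ to get $\nu^0_\theta(\varphi)>0$. A stable L\'evy measure gives no mass to spheres, so \eqref{eq:stable} proves the first formula of the theorem.

\paragraph{Step 3: the lower tail.} Write $\alpha=\alpha(\theta)$. By Lemma~\ref{lem:eig}(b), $r^{\alpha(x)}/r^{\alpha}\to1$ uniformly over $x\in B_{\sqrt r}(\theta)$. Dynkin's formula for $\min\{1,|\cdot-\theta|/r\}$, extended by $1$ at $\partial$, and \eqref{eq:stable} give, at every $\theta\in M$,
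\begin{equation}\label{eq:exit}
\Prob_\theta(X\text{ leaves }B_r(\theta)\text{ by time }t)\le Ctr^{-\alpha}.
\end{equation}
Hence $\int_0^1P_t(\theta,B_r(\theta))\dd t\ge cr^\alpha$.

For the converse, let $\theta$ range over a compact set of non-degenerate points, and let $X_0\in B_r(\theta)$. By \eqref{eq:exit}, $X$ stays in $B_{\sqrt r}(\theta)$ up to time $r^\alpha$ with probability $1-o(1)$. On that ball, \eqref{eq:stable} shows that $\phi(x)=e^{i\ip{\mathsf v}{x-X_0}/r}$ satisfies
\[
r^\alpha\cL\phi=(\psi_\theta(\mathsf v)+o(1))\phi,\qquad\psi_\theta(\mathsf v)=\int(e^{i\ip{\mathsf v}u}-1)\,\nu^0_\theta(\dd u).
\]
By Dynkin's formula and Gr\"onwall's lemma, for $t\le1$ the characteristic function of $(X_{r^\alpha t}-X_0)/r$ tends to $e^{t\psi_\theta}$, uniformly in $\theta$ and $X_0$. This is the characteristic function of a strictly stable variable $L_t$.

By Step 2 and the continuity of $\nu^0_\theta$, some one-dimensional projection of $L_1$ has density at most $C$. So $\Prob(|L_t|\le x)\le\min\{1,Cxt^{-1/\alpha}\}$. Because $\alpha<1$, the integral of this bound over $t$ is at most $Cx^\alpha$.

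Fix $m\ge2$, let $r$ be small depending on $m$, and start $X$ in $B_{r/m}(\theta)$. By the above, during a time $r^\alpha$ it spends on average at most $Cm^{-\alpha}r^\alpha$ in $B_{r/m}(\theta)$. By \eqref{eq:exit}, it spends at least $cr^\alpha$ in $B_r(\theta)$. The constants do not depend on $m$. Now put
\[
\mathsf G(r)=\E_\theta\int_0^\infty e^{-t}\mathbf 1\{X_t\in B_r(\theta)\}\dd t .
\]
Cover the time spent in $B_{r/m}(\theta)$ by disjoint windows of length $r^\alpha$, each starting at the first visit after the previous window ends. The strong Markov property gives $\mathsf G(r/m)\le Cm^{-\alpha}\mathsf G(r)$ for small $r$. Iterating, and then letting $m\to\infty$, we obtain
\begin{equation}\label{eq:green}
\mathsf G(r)\le r^{\alpha(\theta)-o(1)},
\end{equation}
uniformly on the compact set. This proves the second formula.

Under convergence in measure, the time spent in a closed ball is upper semicontinuous, and the time spent in an open ball is lower semicontinuous. The statement for SGD therefore follows from Theorem~\ref{thm:limit}.

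\paragraph{Step 4: dimensions.} Fix a rational $\alpha_0>0$. Until $\alpha(X_s)$ first exceeds $\alpha_0$, cover the path by balls of radius $r$, centering a new ball at each exit from the previous one. By \eqref{eq:exit}, each ball lasts at least $cr^{\alpha_0}$ with conditional probability at least $1/2$. So at most $C(1+t)r^{-\alpha_0}$ balls are needed on average by time $t$. The same holds with $\alpha_0=\sup\alpha$. The Borel--Cantelli lemma along dyadic $r$ shows that the upper box dimension of $X[0,t)$ is at most $\sup_{s<t}\alpha(X_s)$.

Let $F$ be a compact set of non-degenerate points on which $\alpha>\alpha_0$. By \eqref{eq:green} and the Markov property,
\[
\E\int_0^t\!\!\int_0^t\mathbf 1_F(X_s)\mathbf 1_F(X_{s'})\,|X_s-X_{s'}|^{-\alpha_0}\,\dd s\,\dd s'<\infty .
\]
By Frostman's energy criterion, $X[0,t)$ has Hausdorff dimension at least $\alpha_0$ whenever $X$ spends positive time in $F$ before $t$. The non-degenerate points with $\alpha>\alpha_0$ form an open set, which is exhausted by countably many such $F$. Right-continuity of $X$ now gives the matching lower bound. \qed

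\subsection{Proofs of Proposition~\ref{prop:mono} and Corollary~\ref{cor:sel}}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
The construction of $h$ in Step 1 of Lemma~\ref{lem:eig} uses only irreducibility. For any $\eta$ and $s>0$, it gives a positive $s$-homogeneous eigenfunction with eigenvalue $e^{\Lambda(s)}$.

For $s=2\alpha>1$, this function $h$ is strictly convex. Replacing $\eta$ by $t\eta$ with $t<1$ replaces $A$ by $A'=(1-t)I+tA$. Replacing $b$ by $b'>b$ replaces $A$ by the average $A'$ of the matrices of all sub-batches of size $b$. For $z\ne0$, the vectors being averaged in $A'z$ are distinct with positive probability, because the $g_i$ form a basis. So in both cases $\E h(A'z)<h(z)$ on the sphere. The new $\Lambda$ is thus negative at $2\alpha$, and by Jensen's inequality it is negative on $(0,2\alpha]$.

For the second part, fix $s>0$. Testing against a positive eigenfunction shows that $\Lambda(s)$ is continuous in $\eta$. It is positive for large $\eta$, since $e^{\Lambda(s)}\ge n^{-b}|1-\eta K_{11}|^s$.

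At $\eta_0=2/\max_iK_{ii}$ we have $\|A\|\le1$, so $\Lambda(s)\le0$. If equality held, a maximizer $e$ of $h$ on the sphere would satisfy $|Se|=1$ for all $S\in\Gamma$. Its orbit would then be orthogonal to any $g_i$ with $\eta_0K_{ii}<2$, contrary to irreducibility. So $\Lambda(s)=0$ for some $\eta>\eta_0$.

For each $\eta>\eta_0$ orbits are unbounded, so the Jensen argument in Lemma~\ref{lem:eig} allows at most one root. The finitely many excluded step sizes therefore account for finitely many values of $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sel}]
By Lemma~\ref{lem:bar}(i) and \eqref{eq:first}, a block has $\tau-N>\log^2\epsilon$ with probability smaller than any power of $\epsilon$. A bounded nominal interval contains $O(\epsilon^{-2})$ blocks. With Step 5 of the proof of Theorem~\ref{thm:limit}, this shows that all of them have $\epsilon^{-o(1)}$ iterations, with probability tending to $1$.

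Up to an error of $1$, the number of blocks begun by nominal time $t$ is
\[
\int_0^t\mathbf 1\{\hat X^\epsilon_s\in M\}\,\frac{\epsilon^{-2\alpha(\hat X^\epsilon_s)}}{Na(\hat X_s^\epsilon)}\,\dd s .
\]
The process $\hat X^\epsilon$ converges to $X$ in the Skorokhod topology. The limit is right-continuous and is almost surely continuous at $t$, and the two clocks differ by $o(1)$. So the logarithm of this integral, divided by $\log\epsilon^{-2}$, converges jointly with the path to the supremum of $\alpha$ along $X[0,t)\cap M$. This is the first claim.

Each iteration with $\alpha(W_k)<\alpha_\epsilon-\iota$ lasts at least $c\epsilon^{2\alpha_\epsilon-2\iota}$. There are thus at most $1+Ct\epsilon^{2\iota-2\alpha_\epsilon}$ of them, which gives the second claim.
\end{proof}

\end{document}
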